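# Small-Loss Regret of Block Coordinate Gradient Methods: A Classification of the Block Selection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online block coordinate gradient (BCG) method has regret $O(\sqrt T)$ under both the cyclic rule and the random rule. We ask which rules also inherit the bounded regret of the full gradient method on nonnegative smooth convex losses with a common zero. We answer this for every rule that draws a list of blocks of bounded length at each time step. With the best learning rates, the worst-case regret is $\Theta(1)$, $\Theta(T^{1/5})$ or $\Theta(T^{1/3})$. It is bounded if and only if the blocks are sampled with replacement. The cyclic, symmetric and reshuffled rules all give $\Theta(T^{1/3})$. We also obtain matching bounds when the best total loss is positive. For noiseless least squares with independent samples, the three cases are replaced by an infinite hierarchy of convergence rates $T^{-2p/(2p+1)}$, where $p$ is a combinatorial invariant of the rule.

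**Keywords.** Cyclic rule, Random rule, Small-loss regret, Online convex optimization, Stochastic least squares.

## 1 Introduction

In online convex programming, a decision maker selects a point $x^t$ in a convex set $\Omega\subseteq\mathbb R^n$ and then receives a convex loss $f^t$. The decisions are evaluated by the regret
$$R(T)=\sum_{t=1}^T f^t(x^t)-\min_{u\in\Omega}\sum_{t=1}^T f^t(u).$$
The projected gradient method has two basic guarantees on a set of diameter $D$.

- For losses with bounded gradients, its regret is $O(\sqrt T)$ [14].
- For nonnegative losses with $L$-Lipschitz gradients and best total loss at most $KLD^2$, its regret is $O(LD^2(1+\sqrt K))$ [1, 9].

The second guarantee is called a small-loss bound. For $K=0$ it gives bounded regret, and hence the rate $O(1/T)$ for the stochastic gradient method on data that can be fitted exactly. See [3, 8] for recent work on this regime.

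Block methods divide the variables into $N$ blocks and update one block at a time. Hua, Kadomoto and Yamashita [5] proved that the first guarantee survives under the cyclic rule, for smooth losses, and under the random rule. Related results appear in [2, 6, 11]. Xu and Yin [13] studied stochastic problems in which all blocks are updated on the same sample, in a fixed or shuffled order. They bounded the resulting bias by a multiple of the learning rate and recovered the usual rates of the stochastic gradient method. For a single fixed quadratic, Sun and Ye [10] separated the cyclic and random rules by a factor depending on the dimension. To our knowledge, $O(\sqrt T)$ is the best available regret bound for the cyclic method without strong convexity, even when $K=0$.

In this paper, we ask **which block selection rules preserve the small-loss bound**. We attach to each rule an order $q\in\{1,2,\infty\}$ and prove that its optimal worst-case regret, in units of $LD^2$, is as follows.

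| Order | Rules | Regret for $0\le K\le T$ |
|---|---|---|
| $q=\infty$ | exactly those that sample with replacement | $\Theta(1+\sqrt K)$ |
| $q=2$ | certain correlated random rules | $\Theta(T^{1/5}+(TK)^{1/6}+\sqrt K)$ |
| $q=1$ | all others, including all deterministic rules and reshuffling | $\Theta(T^{1/3}+(TK)^{1/4})$ |

The lower bounds hold in a fixed dimension and for all learning rates, including those adapted to the past. Thus, whenever $K=o(T)$, the bound of [5] for the cyclic method can be improved, but not to the bound of the full gradient method.

We then consider noiseless least squares with independent samples. Here each rule has a second order $p\in\{1,2,\dots,\infty\}$, and for finite $p$ its optimal rate under bounded learning-rate schedules is $\Theta(T^{-2p/(2p+1)})$. For the fixed and shuffled sweeps of [13], this is $T^{-2/3}$, whereas the stochastic gradient method attains $1/T$.

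Several ideas are borrowed. Our upper bounds combine the gradient comparison of [5] with the self-bounding argument of [9], and the upper bound for $q=\infty$ is a routine extension of the latter. The characterization of that case is a discrete analogue of "Poisson arrivals see time averages" and its converse [7, 12]. The definition of $p$ resembles the order conditions for splitting methods [4]. The main new step is the construction of convex losses that turn any departure from sampling with replacement into motion away from the solution.

Section 2 defines the rules and their orders. Section 3 gives the assumptions and the estimates for one time step. Section 4 proves the upper and lower bounds, and Section 5 concludes.

We use the Euclidean norm and assume $N\ge2$. The $i$th block of $x$ is $x_i$. The orthogonal projection onto that block is $P_i$, and the projection onto $\Omega$ is $P_\Omega$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the rule, which includes $N$. They may change from line to line.

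## 2 BCG methods with a general rule

A *word* is a finite sequence of letters from $\{1,\dots,N\}$. We write $\varnothing$ for the empty word, $wi$ for $w$ followed by $i$, and $w\preceq W$ when $w$ is a prefix of $W$.

**Definition 2.1.** *A rule is the distribution of a random word $W$ of length at most some integer $m$, such that the expected number $\mu_i$ of occurrences of each letter $i$ is positive.*

The following are examples.

(a) Cyclic rule: $W=12\cdots N$.

(b) Random rule: $W$ consists of $m$ independent letters with a common distribution. The case $m=1$ is studied in [5].

(c) Reshuffled rule: $W$ is a uniformly random permutation.

(d) Symmetric rule: $W=1\cdots NN\cdots1$.

All words below have length at most $m$. Let $\Omega=\Omega_1\times\cdots\times\Omega_N$ be closed and convex. Given a loss $f$, a point $x\in\Omega$ and a rate $\lambda\ge0$, define the *sweep points* by
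$$x(\varnothing)=x,\qquad x(wi)=P_\Omega\Big(x(w)-\frac{\lambda}{\mu_i}P_i\nabla f(x(w))\Big).\tag{2.1}$$
The factor $1/\mu_i$ is only a normalization. Block rates $\lambda\beta_i$ with fixed weights $\beta_i>0$, as in [5], reduce to (2.1) by the substitution $x_i=\sqrt{\beta_i\mu_i}\,x_i'$. The constants then also depend on these weights.

**Algorithm 1. The BCG method with a general rule:**

Step 0: Take $x^1\in\Omega$ and put $t:=1$.

Step 1: Select $\lambda_t\ge0$, using any past information. Then receive $f^t$ and pay $f^t(x^t)$.

Step 2: Draw a word $W^t$ from the rule, independently of everything so far.

Step 3: Apply (2.1) with $(f,x,\lambda)=(f^t,x^t,\lambda_t)$ and put $x^{t+1}:=x(W^t)$. Increase $t$ and return to Step 1.

The behavior of a rule depends on the updates that precede an update of block $i$. Define
$$\rho_i(w)=\Pr(wi\preceq W)/\mu_i .$$
Each $\rho_i$ is a probability distribution on words. We denote its expectation by $E_i$. For any functions $h_1,\dots,h_N$,
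$$E\sum_{wi\preceq W}\frac{h_i(w)}{\mu_i}=\sum_{i=1}^N E_i\,h_i(w).\tag{2.2}$$
Let $\kappa(w)\in\mathbb Z^N$ be the vector of letter counts of $w$. Let $\binom wv$ be the number of occurrences of $v$ as a subsequence of $w$, not necessarily consecutive. Put
$$\pi_i(v)=E_i\binom wv=\frac1{\mu_i}E\binom W{vi}.$$

**Definition 2.2.** *The smooth order $q$ of a rule is*

- *$1$, if the distribution of $\kappa(w)$ under $\rho_i$ depends on $i$;*
- *$\infty$, if $\rho_1=\cdots=\rho_N$;*
- *$2$, otherwise.*

*The quadratic order $p$ is the least length of a word $v$ for which $\pi_i(v)$ depends on $i$. If there is no such word, then $p=\infty$.*

Since $\pi_i(\varnothing)=1$, we have $p\ge1$. We say that a rule *samples with replacement* if there is a probability vector $\nu$ such that, given any prefix and given that the word continues, the next letter has distribution $\nu$. This permits a random stopping time.

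**Proposition 2.1.**

1. *The conditions $q=\infty$, $p=\infty$ and sampling with replacement are equivalent.*
2. *If $\kappa(W)$ is deterministic, then $p=q=1$. This covers the reshuffled rule and all deterministic rules.*
3. *For every $N\ge2$, the value $q=2$ and every finite value of $p$ occur.*

*Proof.* 1. Clearly $q=\infty$ implies $p=\infty$. If $q<\infty$, take a longest word $v$ for which $\rho_i(v)$ depends on $i$. Then
$$\pi_i(v)=\rho_i(v)+\sum_{|w|>|v|}\rho_i(w)\binom wv$$
also depends on $i$, so $p<\infty$.

If all $\rho_i$ equal $\rho$, then $\Pr(wi\preceq W)=\mu_i\rho(w)$. This is sampling with replacement with $\nu_i=\mu_i/\sum_j\mu_j$. Conversely, under sampling with replacement, each $\rho_i(w)$ is proportional to the probability that $w$ is a proper prefix of $W$. Hence the $\rho_i$ coincide.

2. Counting pairs of letters gives
$$\pi_1(1)=\frac{\mu_1-1}2,\qquad \pi_2(2)=\frac{\mu_2-1}2,\qquad \mu_2\pi_2(1)+\mu_1\pi_1(2)=\mu_1\mu_2 .$$
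If $p\ge2$, then $\pi_2(1)=\pi_1(1)$ and $\pi_1(2)=\pi_2(2)$, which forces $\mu_1+\mu_2=0$. Thus $p=1$. Since $\pi_i(j)=E_i\kappa_j(w)$, we also have $q=1$.

3. Draw three independent uniform letters, but replace $122$ by $121$ and $211$ by $212$. This changes $\Pr(wi\preceq W)$ only for $w\in\{12,21\}$, and it preserves the sum over these two words. Hence the count distributions still agree, while $\rho_1(12)\ne\rho_2(12)$. This rule has $q=2$.

Next, let $W$ be uniform among the words of length $p+1$ whose letter sum is divisible by $N$. Any $p$ of its letters are independent and uniform, so $\pi_i(v)$ does not depend on $i$ when $|v|<p$. When $|v|=p$, it is nonzero for exactly one $i$. □

The following example shows what can go wrong under the cyclic rule.

**Example 2.1.** Let $n=N=2$, $\Omega=[-1,1]^2$, $x^1=(\frac12,\frac12)$ and $\lambda_t=\lambda\in(0,1]$. Alternate between the losses
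$$f_s(x)=\frac s2\Big(x_1-\frac{x_2}{1-\lambda s}\Big)^2,\qquad s\in\{\tfrac14,\tfrac18\}.$$
Their only common zero is the origin. If $r$ denotes the expression in parentheses, a cyclic sweep adds $\lambda sr(-1,1)$ to $x$. Hence the iterates never leave the line $x_1+x_2=1$.

On this line, the sweep moves $x$ part of the way to the zero $y_s=(1,1-\lambda s)/(2-\lambda s)$ of $f_s$. The two zeros are at distance at least $c\lambda$, so every two time steps cost at least $c\lambda^2$. Balancing $\lambda^2T$ against the usual term $1/\lambda$ suggests the exponent $1/3$.

## 3 Basic assumptions

For the online problem we make the following assumptions.

**Assumption 3.1.** *The set $\Omega$ has diameter at most $D$.*

**Assumption 3.2.** *Each $f^t$ belongs to the class $\mathcal F_L$ of convex functions $f:\mathbb R^n\to[0,\infty)$ with $L$-Lipschitz gradient. It may depend on the past and on $\lambda_t$, but not on $W^t$.*

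**Assumption 3.3.** *For a given $K\in[0,T]$, we have $\min_{u\in\Omega}\sum_{t=1}^Tf^t(u)\le KLD^2$ almost surely.*

Replacing $f(x)$ by $f(Dx)/(LD^2)$ and $\lambda$ by $L\lambda$ reduces the problem to $L=D=1$. Every $f\in\mathcal F_1$ satisfies the self-bounding inequality
$$\|\nabla f(x)\|^2\le2f(x),\tag{3.1}$$
because $0\le f(x-\nabla f(x))\le f(x)-\frac12\|\nabla f(x)\|^2$.

In the rest of this section, $f\in\mathcal F_1$, $x\in\Omega$, $g=\nabla f(x)$ and $0<\lambda\le1$. The set $\Omega$ may be unbounded. We use the convention $\lambda^\infty=0$.

**Lemma 3.1.** *For every word $w$, we have $\|x(w)-x\|\le C\lambda\|g\|$ and $\|\nabla f(x(w))\|\le C\|g\|$.*

*Proof.* Since $P_\Omega$ is nonexpansive,
$$\|x(wi)-x(w)\|\le\frac\lambda{\mu_i}\big(\|g\|+\|x(w)-x\|\big).$$
Induction over at most $m$ letters gives the first bound, and the second follows. □

Define
$$G=\sum_{wi\preceq W}\frac{P_i\nabla f(x(w))}{\mu_i},\qquad \hat g=EG=\sum_{i=1}^NP_iE_i\nabla f(x(w)),\qquad \bar g=E_1\nabla f(x(w)).$$
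The vector $\bar g$ is an average of full gradients, so convexity applies to it. The orders measure how far $\hat g$ is from this average.

**Lemma 3.2.** *We have $\|\hat g-\bar g\|\le C\lambda^q\|g\|$. If $f$ is quadratic and $\Omega=\mathbb R^n$, then $q$ can be replaced by $p$.*

*Proof.* It suffices to bound $E_i\nabla f(x(w))-E_1\nabla f(x(w))$ for each $i$. This difference vanishes if $q=\infty$, and Lemma 3.1 settles the case $q=1$.

Let $q=2$. Define $\tilde x(w)$ by (2.1) with every gradient replaced by $g$. Since $\Omega$ is a product, $\tilde x(w)$ depends only on $\kappa(w)$. Hence $E_i\nabla f(\tilde x(w))$ does not depend on $i$. Moreover,
$$\|x(wi)-\tilde x(wi)\|\le\|x(w)-\tilde x(w)\|+\frac\lambda{\mu_i}\|x(w)-x\|.$$
Thus $\|x(w)-\tilde x(w)\|\le C\lambda^2\|g\|$, which proves this case.

Finally, let $f$ have constant Hessian $A$ and let $\Omega=\mathbb R^n$. Then $\nabla f(x(wi))=(I-\lambda AP_i/\mu_i)\nabla f(x(w))$. Expanding the product gives
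$$E_i\nabla f(x(w))=\sum_v(-\lambda)^{|v|}\pi_i(v)A^{[v]}g,\qquad A^{[v_1\cdots v_r]}=\frac{AP_{v_r}}{\mu_{v_r}}\cdots\frac{AP_{v_1}}{\mu_{v_1}},\tag{3.2}$$
where $A^{[\varnothing]}=I$. The terms with $|v|<p$ do not depend on $i$. □

**Lemma 3.3.** *For every $u\in\Omega$ and every outcome of $W$,*
$$f(x)-f(u)\le\frac{\|x-u\|^2-\|x(W)-u\|^2}{2\lambda}+C\lambda\|g\|^2+C\lambda^q\|g\|\|x-u\|+\langle\hat g-G,x-u\rangle .$$
*If $f$ is quadratic and $\Omega=\mathbb R^n$, then $q$ can be replaced by $p$.*

*Proof.* Nonexpansiveness and Lemma 3.1 give
$$\|x(wi)-u\|^2\le\|x(w)-u\|^2-\frac{2\lambda}{\mu_i}\langle P_i\nabla f(x(w)),x-u\rangle+C\lambda^2\|g\|^2 .$$
The last term includes the cost of replacing $x(w)$ by $x$ in the second argument of the inner product. Summing along $W$, we obtain
$$\langle G,x-u\rangle\le\frac{\|x-u\|^2-\|x(W)-u\|^2}{2\lambda}+C\lambda\|g\|^2 .$$
Convexity and smoothness at $x(w)$ yield
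$$f(x)-f(u)\le\langle\nabla f(x(w)),x-u\rangle+\tfrac12\|x-x(w)\|^2 .$$
Averaging over $\rho_1$ gives $f(x)-f(u)\le\langle\bar g,x-u\rangle+C\lambda^2\|g\|^2$. Now write $\bar g=G+(\hat g-G)+(\bar g-\hat g)$ and use Lemma 3.2. □

## 4 Regret analysis

Put $\mathcal R_\infty=1+\sqrt K$ and
$$\mathcal R_q=T^{\frac1{2q+1}}+(TK)^{\frac1{2q+2}}+\sqrt K\qquad(q=1,2).$$
We show that $LD^2\mathcal R_q$ is the optimal regret of every rule of smooth order $q$. We then treat stochastic least squares.

### 4.1 Upper bound on the regret

**Theorem 4.1.** *Under Assumptions 3.1–3.3, Algorithm 1 with $\lambda_t=c/(L\mathcal R_q)$, for a sufficiently small constant $c$, satisfies*
$$E\,R(T)\le CLD^2\mathcal R_q .$$

*Proof.* Let $L=D=1$ and write $\lambda$ for the rate. Put $X=\max\{E\,R(T),0\}$ and $S=E\sum_t\|\nabla f^t(x^t)\|^2$. The assumptions bound the losses and their gradients on $\Omega$, so both numbers are finite. By (3.1), $S\le2(X+K)$.

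Sum Lemma 3.3 over $t$, with $u$ a minimizer in hindsight. The vectors $\hat g^t-G^t$ are martingale differences of norm at most $C\|\nabla f^t(x^t)\|$. Splitting $x^t-u=(x^t-x^1)+(x^1-u)$ therefore gives
$$E\sum_t\langle\hat g^t-G^t,x^t-u\rangle\le E\Big\|\sum_t(\hat g^t-G^t)\Big\|\le C\sqrt S\le C(\lambda^{-1}+\lambda S).$$
By the Cauchy–Schwarz inequality,
$$X\le C\big(\lambda^{-1}+\lambda(X+K)+\lambda^q\sqrt{TX}+\lambda^q\sqrt{TK}\big).$$
For small $c$ we have $C\lambda X\le X/4$. Also $C\lambda^q\sqrt{TX}\le X/4+C^2\lambda^{2q}T$. Hence
$$X\le C\big(\lambda^{-1}+\lambda K+\lambda^q\sqrt{TK}+\lambda^{2q}T\big).$$
For $\lambda=c/\mathcal R_q$, each term is $O(\mathcal R_q)$. □

**Remark 4.1.** For the cyclic rule, let $M$ be the block lower triangular Lipschitz constant of [5, Assumption 3.3]. Then $\|G-g\|\le M\|x(W)-x\|\le\lambda M\|G\|$. If $\lambda M\le\frac12$, this gives $\|G\|\le2\|g\|$ and $\|G-g\|\le2\lambda M\|g\|$. Since $x(W)=P_\Omega(x-\lambda G)$, Lemma 3.3 holds with absolute constants once $\max\{L,M\}$ is normalized to $1$. A suitable rate therefore gives
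$$R(T)\le C\max\{L,M\}D^2\big(T^{1/3}+(TK)^{1/4}\big),$$
with $C$ independent of $N$.

### 4.2 Lower bound on the regret

We first construct a loss that is constant in one direction, although the sweep moves in that direction on average. The construction uses small bumps that react only to selected words.

Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The *bump* with center $y^*$, radius $\delta$ and amplitude vector $a$ is
$$B(y,s)=\delta\,\langle a,s\rangle\,\chi\big(\|(y-y^*,s)\|/\delta\big).$$
By scaling, $\|\nabla^2B\|\le C_B\|a\|$, where $C_B$ depends only on $\chi$.

In the next two lemmas, sweeps are unconstrained and have rate $\eta$. We say that sweep points $y(w)$ *$\delta$-isolate* a set $\mathcal S$ of words at $y^*$ if $y(w)=y^*$ for $w\in\mathcal S$ and $\|y(w)-y^*\|\ge3\delta$ for all other words.

**Lemma 4.1.** *Suppose that the sweep points of a function $\varphi(y)$ $\delta$-isolate $\mathcal S$ at $y^*$. Introduce new variables $z$, each assigned to a block, with $\|z(\varnothing)\|\le\delta/2$. Let $Q$ be an orthogonal projection, and let $Qa=a$ and $\|a\|\le1$. If $\eta<\min_i\mu_i/(3m)$, then the sweep of*
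$$\varphi(y)+\tfrac14\|Qz\|^2+B(y,Qz)$$
*has the same points $y(w)$ and satisfies $\|z(w)-z(\varnothing)\|\le C\eta\delta$. Its $z$-gradient at the word $w$ is*
$$\tfrac12Qz(w)+\delta a\,\mathbf 1_{\mathcal S}(w).\tag{4.1}$$

*Proof.* We use induction on $w$. As long as $\|z(w)\|<\delta$, the bump coincides near $(y(w),z(w))$ with $\delta\langle a,z\rangle$ if $w\in\mathcal S$, and with $0$ otherwise. Its $y$-gradient therefore vanishes, and (4.1) holds. An update of block $i$ moves $z$ by at most $3\eta\delta/(2\mu_i)$. The total over $m$ updates is less than $\delta/2$, which closes the induction. □

**Lemma 4.2.** *Let $q\in\{1,2\}$. There are an integer $n_0$, constants $\eta_0,c_0,C_0>0$ and a vector $k\in(\mathbb R^{n_0})^N$ with $\|k_i\|=1$ for all $i$, having the following property.*

*For every $\eta\in(0,\eta_0]$ and $\tau\in\{-1,1\}^N$, there are $\Phi\in\mathcal F_1$ and a starting point $b$ with $\|b\|\le C_0$ such that*

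1. *$\Phi(0)=0$ and $\Phi(y+sk)=\Phi(y)$ for all $y$ and all $s\in\mathbb R$;*
2. *the displacement $d=b(W)-b$ satisfies, for all $i$,*
$$\|d\|\le C_0\eta,\qquad|\langle k_i,d_i\rangle|\le C_0\eta^{q+1},\qquad\big|E\langle k_i,d_i\rangle-c_0\eta^{q+1}\tau_i\big|\le C_0\eta^{q+2}.$$

*Proof.* Fix $\alpha=\min\{1,1/(2mC_B)\}$. We take $\eta_0$ sufficiently small throughout.

*Step 1: isolating a set of words.* We find a set $\mathcal S$, independent of $\eta$, for which $\rho_i(\mathcal S)$ depends on $i$. We also construct a function $\varphi$ whose sweep points $\delta$-isolate $\mathcal S$, with $\delta=c\eta^q$.

Place a scalar $\xi_i$ in each block. Start from $\xi=(1,\dots,1)$ and use the function $\frac14\|\xi\|^2$. Then
$$\xi_i(w)=\Big(1-\frac\eta{2\mu_i}\Big)^{\kappa_i(w)}\ge\frac12 .$$
Words with equal counts give the same point. Words with different counts give points at distance at least $3\delta_1$, where $\delta_1=\eta/(12m)$. If $q=1$, we can take $\mathcal S$ to be the set of words with a suitable count vector, and $\delta=\delta_1$.

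If $q=2$, choose $v=v_1\cdots v_r$ for which $\rho_i(v)$ depends on $i$, and put $\mathcal S=\{v\}$. Note that $r\le m-1$. For each $l\le r$, place a new scalar $\sigma_l$ in block $v_l$, with initial value $0$. Add the term $\frac14\sigma_l^2+B_l(\xi,\sigma_l)$, where $B_l$ has center $\xi(v_1\cdots v_{l-1})$, radius $\delta_1$ and amplitude $\alpha$. None of these terms changes the points $\xi(w)$, so Lemma 4.1 applies to each of them separately.

By (4.1), $\sigma_l(w)=0$ unless the $l$th letter of $w$ is $v_l$ and its first $l-1$ letters have the same counts as those of $v$. Along $v$, the variable $\sigma_l$ jumps to $-\eta\delta_1\alpha/\mu_{v_l}$ at the $l$th update. Later updates of its block multiply it by $1-\eta/(2\mu_{v_l})$. Thus $|\sigma_l(v)|\ge c\eta^2$ for every $l$.

A word $w\ne v$ with $\kappa(w)=\kappa(v)$ differs from $v$ at some position $l$, and then $\sigma_l(w)=0$. All other words are separated from $v$ by $\xi$. Hence $y=(\xi,\sigma)$ isolates $\mathcal S$ with $\delta=c\eta^2\le\delta_1$.

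*Step 2: the function $\Phi$.* Place one more scalar $z_i$ in each block. Let $k$ have all $z$-coordinates equal to $1$ and all other coordinates equal to $0$. Let $Q$ project $\mathbb R^N$ onto $H=\{z:\sum_iz_i=0\}$. For $a,a'\in H$ with $\|a\|\le\alpha$ and $\|a'\|\le\frac14$, put
$$\Phi(y,z)=\varphi(y)+\tfrac14\|Qz\|^2+B(y,Qz),\qquad b=(y(\varnothing),2\delta a').$$
Here $B$ has amplitude $a$, and its center and radius are those that isolate $\mathcal S$. Unused coordinates can be added to give all blocks a common dimension $n_0$.

In the variables $(y,Qz)$, the function $\Phi$ is a quadratic with Hessian $\frac12I$ plus at most $m$ bumps. Each bump has Hessian norm at most $1/(2m)$. Thus $\Phi$ is convex with $1$-Lipschitz gradient. The centers have norm at least $\frac12$, so the bumps vanish near the origin. Hence $\Phi(0)=0$ and $\nabla\Phi(0)=0$, and convexity gives $\Phi\ge0$. The invariance along $k$ is clear.

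*Step 3: the displacement.* Lemma 3.1 gives $\|d\|\le C\eta$. Lemma 4.1 gives $|\langle k_i,d_i\rangle|\le C\eta\delta$. By (2.2) and (4.1),
$$E\langle k_i,d_i\rangle=-\eta\delta\big(a_i'+\rho_i(\mathcal S)a_i\big)+O(\eta^2\delta).$$
Consider the linear map $(a,a')\mapsto(a_i'+\rho_i(\mathcal S)a_i)_i$ on $H\times H$. Its range contains $H$. Since $\rho_i(\mathcal S)$ depends on $i$, some $a\in H$ has $\sum_i\rho_i(\mathcal S)a_i\ne0$. The range is therefore all of $\mathbb R^N$.

Consequently, for a small constant $c'>0$ and every $\tau$, there are admissible $a,a'$ that are mapped to $-c'\tau$. The result follows with $c_0=c'\delta/\eta^q$, which is a constant. □

We now combine this loss with an ordinary quadratic term. The quadratic term creates regret and draws the iterate toward the solution. The function $\Phi$ cancels that progress.

**Theorem 4.2.** *For every rule there are a dimension $n$ and a block partition with the following property. Let $\Omega\subseteq\mathbb R^n$ be a cube of diameter $D$ with center $x^1$. For all $L>0$, $T\ge1$ and $K\in[0,T]$, and for every way of selecting the rates in Algorithm 1, there are losses satisfying Assumptions 3.2 and 3.3 such that*
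$$E\,R(T)\ge cLD^2\mathcal R_q .$$

*Proof.* Give each block $n_0+2$ *working* coordinates, with $n_0=0$ if $q=\infty$. Give block $1$ one further coordinate $\omega$. Since $n$ depends only on the rule, we may scale to $L=1$, $\Omega=[-10,10]^n$ and $x^1=0$. It suffices to force the largest term of $\mathcal R_q$.

*Step 1: the standard terms.* The loss $\frac12(\omega-5)^2$, followed by zero losses, gives constant regret with best total loss $0$.

For the term $\sqrt K$ we use the usual random-sign argument. Let $\mathrm{hub}(s)$ equal $s^2/2$ for $|s|\le1$ and $|s|-\frac12$ otherwise. For $t\le\lfloor K\rfloor$, use $\mathrm{hub}(11+\zeta_t\omega)$ with independent uniform signs $\zeta_t$, and use zero losses afterwards. On $\Omega$ this loss equals $\frac{21}2+\zeta_t\omega$. Assumption 3.3 holds, and
$$E\,R(T)=10\,E\Big|\sum_t\zeta_t\Big|\ge c\sqrt{\lfloor K\rfloor}.$$

This settles $q=\infty$. For $q\le2$, it remains to force regret $c\bar R$ in two cases.

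- Case $j=0$: $\bar R=T^{1/(2q+1)}$, with best total loss $0$.
- Case $j=1$: $\bar R=(TK)^{1/(2q+2)}$, where $T^{1/(2q+1)}\le K\le T^{1/q}$.

Outside the latter range of $K$, the middle term of $\mathcal R_q$ is dominated by another term. In both cases, $1\le\bar R\le T^{1/(2q)}$.

*Step 2: the losses.* Shrink $\eta_0$ so that $\eta_0\le\min\{1,\mu_1,c_0/(2C_0)\}$. We will fix a large constant $\Gamma\ge1$ and then a small constant $\gamma\le\Gamma^{-2}$. Put
$$\ell=\gamma\bar R/T,\qquad\theta=\eta_0/(4m).$$
Choose $u\in\Omega$ whose $\omega$-coordinate is $5$ and whose working part has norm $3$ in every block. Let $r_i^t$ be the squared norm of the working part of $x_i^t-u_i$, and let
$$V_t=\sum_i(r_i^t-9)^2 .$$
Then $V_1=0$. Once $V_t\ge1$, we use the zero loss forever. While $V_t<1$, we proceed as follows.

If $\lambda_t\ge4m$, use $f^t(x)=\frac12(\omega-5)^2$. Since $\lambda_t/\mu_1\ge4$, a projected update maps $\omega\in\{-10,0,10\}$ into $\{-10,10\}$. No other loss below moves $\omega$. Thus $f^t(x^t)\ge\frac{25}2$, $f^t(u)=0$ and $V_{t+1}=V_t$.

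If $\lambda_t<4m$, put $\eta=\theta\lambda_t$ and
$$\varepsilon=\begin{cases}0,&\eta\le1/\bar R,\\ \Gamma\ell/\eta^q,&\eta>1/\bar R.\end{cases}$$
The inequality $\bar R^{2q}\le T$ gives $\eta\varepsilon^2\le\Gamma^2\ell^2\bar R^{2q-1}\le\ell$. Also $\varepsilon^2\le\Gamma^2\ell^2\bar R^{2q}$. Substituting the two values of $\bar R$, we obtain
$$\eta\varepsilon^2\le\ell,\qquad\varepsilon^2\le\ell\ \text{ if }j=0,\qquad\varepsilon^2\le\gamma K/T\ \text{ if }j=1.\tag{4.2}$$
In particular, both $\ell$ and $\varepsilon^2$ are at most $\gamma$.

Set $\tau_i=-1$ if $r_i^t\ge9$ and $\tau_i=1$ otherwise. If $\varepsilon>0$, take $\Phi$ and $b$ from Lemma 4.2. With an additional scalar $h$ in block $1$, define
$$\Psi(y,h)=\varepsilon^2\Phi(y/\varepsilon+jb)+\tfrac12h^2,\qquad(y^\circ,h^\circ)=\big(k+(1-j)\varepsilon b,\ \sqrt\ell\big).$$
If $\varepsilon=0$, omit the terms containing $\Phi$ and $b$. In either case, $\Psi\in\mathcal F_1$.

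For small $\gamma$, each block of $(y^\circ,h^\circ)$ has norm at most $2<\sqrt{r_i^t}$. We can therefore rotate the working part of $x_i^t-u_i$ so that its leading coordinates equal that block, with the remaining norm in the last coordinate. This gives a block diagonal matrix $U$ with orthonormal columns, supported on the working coordinates, such that $U^\top(x^t-u)=(y^\circ,h^\circ)$. We use the loss
$$f^t(x)=\theta\,\Psi\big(U^\top(x-u)\big).$$
By the invariance of $\Phi$ along $k$,
$$f^t(x^t)-f^t(u)\ge\theta\ell/2,\qquad f^t(u)\le jC_0^2\varepsilon^2/2.\tag{4.3}$$
Together with (4.2), this gives $\sum_tf^t(u)\le jK$ for small $\gamma$. Hence Assumption 3.3 holds.

*Step 3: the distances stay nearly constant.* Consider a time step with $V_t<1$ and $\lambda_t<4m$. Without projections, $U^\top(x-u)$ follows the sweep of $\Psi$ with rate $\eta$, and the component orthogonal to the range of $U$ is unchanged. By Lemma 3.1, every sweep point is within $C\sqrt\gamma\le1$ of $x^t$. Its working coordinates have absolute value at most $3+\sqrt{10}+1<10$. The projections are therefore indeed inactive.

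The variable $y$ moves by $\varepsilon d$, and $h^2$ changes by $O(\eta\ell)$. Write $\Delta_i=r_i^{t+1}-r_i^t$. By Lemma 4.2 and (4.2),
$$\begin{aligned}\Delta_i&=2\varepsilon\langle k_i,d_i\rangle+2(1-j)\varepsilon^2\langle b_i,d_i\rangle+\varepsilon^2\|d_i\|^2+O(\eta\ell)\\&=2\varepsilon\langle k_i,d_i\rangle+O(\eta\ell).\end{aligned}$$
The last error is at most $C_1\eta\ell$, where $C_1$ does not depend on $\Gamma$ or $\gamma$. Fix $\Gamma=\max\{1,C_1/c_0\}$.

If $\varepsilon=0$, then $|\Delta_i|\le C_1\gamma/T$. If $\varepsilon>0$, then Lemma 4.2 gives $|\Delta_i|\le C\ell$ and, conditionally on everything before the draw of $W^t$,
$$\tau_iE\Delta_i\ge(\Gamma c_0-C_1)\eta\ell\ge0 .$$
In the latter case, $(r_i^t-9)E\Delta_i\le0$ by the choice of $\tau_i$. Now
$$V_{t+1}-V_t=\sum_i\big(2(r_i^t-9)\Delta_i+\Delta_i^2\big),$$
and $\ell^2\le\gamma^2/T$. Thus $E(V_{t+1}-V_t)\le C\gamma/T$ at every time step. For small $\gamma$, we obtain $EV_T\le\frac12$.

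The value $V_t$ is frozen once it reaches or exceeds $1$. Hence, with probability at least $\frac12$, we have $V_t<1$ for all $t\le T$. On this event, every time step contributes at least $\theta\ell/2$ to the regret against $u$, by (4.3). No time step ever contributes a negative amount. Therefore
$$E\,R(T)\ge\theta\ell T/4=\theta\gamma\bar R/4 .\qquad\square$$

Combining Theorems 4.1 and 4.2 with Proposition 2.1 answers our question.

**Corollary 4.1.** *A rule admits learning rates that give expected regret $O(LD^2(1+\sqrt K))$ under Assumptions 3.1–3.3 if and only if it samples with replacement. For every other rule, the optimal worst-case expected regret at $K=0$ is $\Theta(LD^2T^{1/3})$ or $\Theta(LD^2T^{1/5})$.*

**Remark 4.2.** Suppose that a permutation of the blocks is chosen from past information together with $\lambda_t$. Theorem 4.2 still holds with $q=1$. Indeed, the proof applies Lemma 4.2 separately at each time step, and the constants can be chosen uniformly over the $N!$ permutations. In particular, alternating forward and backward sweeps does not help.

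### 4.3 Convergence for stochastic least squares

The losses in Theorem 4.2 react to the iterates and need not be quadratic. We now remove both features. Let $\Omega=\mathbb R^n$ and
$$f^t(x)=\tfrac12\langle x-u,A_t(x-u)\rangle,\qquad F(x)=Ef^t(x),\qquad\|x^1-u\|\le D,\tag{4.4}$$
where the $A_t$ are independent and identically distributed positive semidefinite matrices of norm at most $L$. This is a least squares problem without noise, in which each sample may contain several equations.

**Theorem 4.3.** *Consider a rule of quadratic order $p<\infty$.*

1. *For every problem (4.4), the rate $\lambda_t=c/(LT^{1/(2p+1)})$ gives*
$$EF\Big(\frac1T\sum_{t=1}^Tx^t\Big)\le CLD^2\,T^{-\frac{2p}{2p+1}}.$$
2. *Fix $\bar\lambda>0$. For every $T$ there is a problem (4.4) in dimension $N+p$, supported on three matrices, with the following property. For all deterministic rates $\lambda_t\in[0,\bar\lambda/L]$ and every convex combination $\hat x$ of $x^1,\dots,x^{T+1}$ with deterministic weights,*
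$$EF(\hat x)\ge cLD^2\,T^{-\frac{2p}{2p+1}}.$$
*Here $c$ may also depend on $\bar\lambda$.*

*If $p=\infty$, part 1 holds with the rate $c/L$ and the bound $CLD^2/T$.*

*Proof.* Let $L=D=1$ and $u=0$.

1. Put $s_t=E\|x^t\|^2$. Take expectations in the quadratic case of Lemma 3.3. By (3.1) and Young's inequality, for small $\lambda$,
$$\lambda EF(x^t)\le(1+C\lambda^{2p+1})s_t-s_{t+1}.$$
Since $\lambda^{2p+1}T\le1$ and $F\ge0$, we have $s_t\le e^C$ for $t\le T$. Summation gives $\sum_tEF(x^t)\le C/\lambda$, and convexity finishes the proof. The same argument applies when $p=\infty$.

2. Multiplying the matrices by a constant has the same effect on the iterates as multiplying the rates by it. We may therefore assume $\lambda_t\le\lambda_0$ for a sufficiently small constant $\lambda_0$.

*The distribution.* Choose $v=v_1\cdots v_p$ for which $\pi_i(v)$ depends on $i$. Let $\mathcal Z\cong\mathbb R^N$ have one coordinate in each block. Add unit coordinate vectors $e_1,\dots,e_p$, with $e_l$ in block $v_l$. Let $k=N^{-1/2}(1,\dots,1)\in\mathcal Z$. There is a unit vector $a\in\mathcal Z$, orthogonal to $k$, such that
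$$\gamma:=\frac{(-1)^{p+1}}{8^p\prod_l\mu_{v_l}}\sum_i\pi_i(v)k_ia_i>0 .$$
Put $e_{p+1}=a$. For small $\varepsilon>0$, define
$$\begin{aligned}A_\circ&=\frac12\sum_{l=1}^{p+1}e_le_l^\top+\frac18\sum_{l=1}^p\big(e_le_{l+1}^\top+e_{l+1}e_l^\top\big),\\ A&=A_\circ+\varepsilon\big(e_1k^\top+ke_1^\top\big)+4\varepsilon^2kk^\top .\end{aligned}$$
On the span of $e_1,\dots,e_{p+1}$, the eigenvalues of $A_\circ$ lie in $[\frac14,\frac34]$. Hence $\|A\|\le1$ and
$$\langle x,Ax\rangle\ge\big(\tfrac12\langle e_1,x\rangle+2\varepsilon\langle k,x\rangle\big)^2\ge0 .$$
Let $Z$ be the orthogonal projection onto $\mathcal Z$, and put $J=2Z-I$ and $Q=Z-kk^\top$. Draw $A_t$ uniformly from $\{A,JAJ,Q\}$, and start from $x^1=k$.

*The mean iterate.* By (3.2), the mean displacement of a sweep with Hessian $A$ is $\mathcal M_Ax$, where
$$\mathcal M_A=-\lambda\sum_iP_i\sum_{v'}(-\lambda)^{|v'|}\pi_i(v')A^{[v']}A .$$
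Since $J$ commutes with every $P_i$, we have $\mathcal M_{JAJ}=J\mathcal M_AJ$. Hence $Ex^t$ stays in $\mathcal Z$ and satisfies
$$Ex^{t+1}=(I+\mathcal M)Ex^t,\qquad\mathcal M=\tfrac23Z\mathcal M_A+\tfrac13\mathcal M_Q,$$
with $\lambda=\lambda_t$.

We first evaluate $\mathcal Mk$. We have $\mathcal M_Qk=0$ and $A^{[v']}Ak=\varepsilon A_\circ^{[v']}e_1+O(\varepsilon^2)$. The matrix $A_\circ$ is tridiagonal in $e_1,\dots,e_{p+1}$, so at least $p$ multiplications are needed to pass from $e_1$ to $e_{p+1}$. With exactly $p$ multiplications, the projections must be $P_{v_1},\dots,P_{v_p}$ in this order. Thus, for $|v'|\le p$,
$$ZA_\circ^{[v']}e_1=\begin{cases}a\big/\big(8^p\prod_l\mu_{v_l}\big),&v'=v,\\0,&v'\ne v.\end{cases}$$
It follows that
$$\langle k,\mathcal Mk\rangle\ge\tfrac23\gamma\lambda^{p+1}\varepsilon-C(\lambda^{p+2}\varepsilon+\lambda\varepsilon^2),\qquad\|\mathcal Mk\|\le C\lambda\varepsilon(\lambda^p+\varepsilon).\tag{4.5}$$

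Next let $y\in\mathcal Z$ be orthogonal to $k$. Lemma 3.2 gives
$$\langle k,\mathcal M_Ay\rangle=-\lambda\langle Ak,E_1y(w)\rangle+O(\lambda^{p+1}\|y\|).$$
The same holds with $Q$ in place of $A$, and we have $\|Ak\|=O(\varepsilon)$ and $Qk=0$. Moreover,
$$Q\mathcal My=-\lambda\big(\tfrac23QAQ+\tfrac13Q\big)y+O(\lambda^2\|y\|).$$
The matrix in parentheses has eigenvalues in $[\frac13,1]$ on the range of $Q$. Therefore, for small $\lambda_0$,
$$|\langle k,\mathcal My\rangle|\le C\lambda(\lambda^p+\varepsilon)\|y\|,\qquad\|y+Q\mathcal My\|\le(1-\lambda/4)\|y\|.\tag{4.6}$$

*An invariant cone.* Fix a common constant $C$ in (4.5) and (4.6), and put $\vartheta=\min\{1,\gamma/(6C)\}$. Take $\lambda_0$ and $\varepsilon$ so small that
$$C\lambda_0\le\gamma/6,\qquad C(\lambda_0^p+\varepsilon)\le\vartheta/8,\qquad2C\varepsilon^2\le1/8 .$$
Write $Ex^t=\alpha_tk+y^t$ with $y^t\perp k$. We claim that $\|y^t\|\le\vartheta\varepsilon\alpha_t$ for all $t$. This holds for $t=1$. If it holds for $t$, then (4.5) and (4.6) give
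$$\alpha_{t+1}\ge\Big(1+\frac\gamma3\lambda_t^{p+1}\varepsilon-2C\lambda_t\varepsilon^2\Big)\alpha_t\tag{4.7}$$
and
$$\|y^{t+1}\|\le(1-\lambda_t/8)\,\vartheta\varepsilon\alpha_t\le\vartheta\varepsilon\alpha_{t+1}.$$
This proves the claim.

The factor in (4.7) is less than $1$ only if $\lambda_t^p<6C\varepsilon/\gamma$. It is therefore always at least $1-C'\varepsilon^{2+1/p}$ for a constant $C'$. Choose $\varepsilon=cT^{-p/(2p+1)}$ with $c$ small. Then $\alpha_t\ge\frac12$ for all $t\le T+1$, whatever the rates are.

Consequently $E\hat x\in\mathcal Z$ and $\langle k,E\hat x\rangle\ge\frac12$. Every $z\in\mathcal Z$ satisfies $F(z)\ge\frac13\langle z,Az\rangle\ge\frac43\varepsilon^2\langle k,z\rangle^2$. Jensen's inequality now gives
$$EF(\hat x)\ge F(E\hat x)\ge\varepsilon^2/3 .\qquad\square$$

**Remark 4.3.** For a fixed small $\lambda>0$ and sufficiently small $\varepsilon$, the factor in (4.7) exceeds $1$. Rescaling the matrices extends this to any $\lambda>0$. Thus, for every rule that does not sample with replacement and every constant positive rate, there is a problem (4.4) on which $EF(x^t)$ grows exponentially.

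## 5 Conclusion

The cyclic and random rules have the same regret order $\sqrt T$ in the worst case, but they differ when the best total loss is $o(T)$. We determined the optimal small-loss regret of every rule and found that only sampling with replacement preserves the guarantee of the full gradient method. For losses with a common zero, every other rule has regret of order $T^{1/3}$ or $T^{1/5}$. For noiseless least squares, every rate $T^{-2p/(2p+1)}$ occurs, and the cyclic and reshuffled rules have the slowest one. Drawing $N$ blocks independently restores the fast rate with the same number of block updates as a cyclic sweep.

Our bounds are sharp in $T$ and $K$ for each fixed rule, but we have not optimized their dependence on $N$. The lower bounds concern learning rates that are chosen before the current loss is seen and have fixed ratios between blocks. Line searches on the current loss, greedy rules, and separable regularizers other than indicator functions remain to be studied.
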